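\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\done}{\hfill$\Box$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\title{A Linear Proof of Cascade Stability for\\ Dual-IMU Relative Pose-Velocity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Melis, Bouazza, Berkane and Hamel for a Riccati observer in $\R^{15}$ followed by a complementary filter on $\SO(3)$. In unnormalized quaternions the filter is exactly linear, whatever the first stage feeds into it. Gronwall's inequality then yields local exponential and almost global asymptotic stability, and identifies the exceptional initial attitudes as a rotated copy of the set of half-turns. We assume continuous inputs, bounded target acceleration, positive filter gains, and bounded, uniformly positive definite Riccati weights. For bearing measurements, the excitation conditions are the original ones. For position measurements, the original condition is shown to be insufficient as printed. We use instead persistent excitation of a moving average of the target acceleration. This follows from the original condition when the acceleration is uniformly continuous in a non-rotating frame, and it is necessary for uniform exponential stability.
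\end{abstract}

\section{Introduction}

The pose and velocity of a vehicle relative to a moving target can be estimated from two inertial measurement units (IMUs) and a position or bearing sensor. \citet{Melis2026} do this in two stages. A Riccati observer treats the relative attitude as an unconstrained matrix, and a complementary filter \citep{Mahony2008} converts that matrix into a rotation. Their Theorem~1 asserts that, under excitation conditions, the first stage is globally exponentially stable and the attitude error is almost globally asymptotically and locally exponentially stable.

Their proof computes the observability Gramians and bounds them through Schur complements and determinants. It imports a lemma on derivatives from \citet{Morin2017}, an observability criterion and Riccati bounds from \citet{Hamel2017}, and the whole cascade step from \citet[Theorem~6.1]{vanGoor2025}. The cascade step is delicate, since one must exclude that the vanishing error of the first stage steers a set of positive measure to the unstable set. Related cascades have been handled through almost global input-to-state stability \citep{Wang2021}. For a reduced attitude on $S^2$, \citet{Bouazza2026} give a direct proof that combines a Lyapunov function, Barbalat's lemma and a separation estimate for pairs of solutions.

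In this work, we remove the nonlinearity instead. The filter, \emph{including its perturbation by the first stage}, is the image of a linear equation in $\R^4$. The scalar part of each solution has a limit, which depends linearly on the initial value. The attitude estimate converges exactly when this limit is nonzero, so the exceptional set is the image of a hyperplane.

The closest precedent is \citet[Theorem~1]{Berkane2016}, who show that, with exact measurements and away from half-turns, the Rodrigues vector of the attitude error obeys a linear equation. Our equation is a homogeneous version of theirs, which remains linear under perturbation and covers half-turns. The underlying algebra is that of the $q$-method of \citet{Davenport1968} and of the linear quaternion measurement model of \citet{Choukroun2006}. The treatment of integrable perturbations goes back to \citet{Levinson1948}. Fixing the first-stage error and concluding by Fubini's theorem is as in \citet{Bouazza2026}.

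The position case cannot be proved exactly as printed. It assumes only that the target acceleration is continuous, bounded and persistently exciting, and Section~\ref{sec:example} gives a counterexample. The obstruction is rapid oscillation, which \citet{Berkane2026} also points out for a general class of linear cascades. We use a condition that is necessary as well as sufficient, so no acceleration signal for which the original conclusion holds is lost.

The paper makes three contributions: (i) a linear proof of the cascade step, which also determines the exceptional set; (ii) one short observability argument for both sensors, with no computation of the Gramian; and (iii) the exact excitation condition for position measurements. No external observability or stability theorem is used. Even the classical Riccati estimate is proved in the appendix.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} recalls the model and the observer. The results are stated in Section~\ref{sec:analysis}. Section~\ref{sec:example} contains the counterexample, Section~\ref{sec:conclusions} concludes, and the proofs are in Section~\ref{sec:appendix}.

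\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|f\|_J:=(\int_J|f|^2)^{1/2}$ for an interval $J$. The standard basis of $\R^3$ is $e_1,e_2,e_3$. We set $u_\times w:=u\times w$ and, for a unit vector $y$, $\pi_y:=I_3-yy^\top$. The symbols $\otimes$ and $\vect$ denote the Kronecker product and column stacking. The relation $f\lesssim g$ means $f\le cg$, where $c$ always denotes a positive constant that is independent of time and of the solution considered.

A quaternion is written $q=q_0+q_v$, with $q_0\in\R$ and $q_v\in\R^3$. Vectors multiply by the rule $uw=-u^\top w+u\times w$, and the norm is multiplicative. The formula $\Rot(q)w:=qwq^{-1}$ defines a homomorphism $\Rot$ from the nonzero quaternions onto $\SO(3)$, with
\begin{equation}\label{eq:dictionary}
\|\Rot(q)-I_3\|=\frac{2|q_v|}{|q|},\qquad \tr\Rot(q)=\frac{4q_0^2}{|q|^2}-1 .
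\end{equation}
For $r(t)\in\R$ and $u(t),w(t)\in\R^3$, the usual quaternion kinematics read
\begin{equation}\label{eq:kinematics}
2\dot q=(r+u)q+qw\quad\Longrightarrow\quad \tfrac{d}{dt}\Rot(q)=u_\times\Rot(q)+\Rot(q)w_\times .
\end{equation}
The scalar $r$ drops out because it only rescales $q$. The half-turns form the compact surface
\[
\mathcal E_u:=\{E\in\SO(3)\mid\tr E=-1\}=\{\Rot(q)\mid q\neq0,\ q_0=0\}.
\]

\subsection{Observability and Excitation}

\begin{definition}[Uniform observability]
A pair $(A(t),C(t))$ is \emph{uniformly observable} if there is $L>0$ such that $|z(t)|\lesssim\|Cz\|_{[t,t+L]}$ for all $t\ge0$ and all solutions of $\dot z=Az$.
\end{definition}
This is the usual lower bound on the Gramian, written as a bound on its quadratic form. Solutions of $\dot z=Az$ are called \emph{free}.

\begin{definition}[Persistent excitation]
A vector or matrix function $F$ is \emph{persistently exciting} (PE), with constants $\delta,\mu>0$, if $\frac1\delta\int_t^{t+\delta}FF^\top ds\succeq\mu I$ for all $t\ge0$.
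\end{definition}

Exponential stability has its standard meaning, with constants that are uniform in the initial time $t_0\ge0$. An equilibrium is almost globally asymptotically stable if it is stable and, for each $t_0$, attracts all initial states outside a set of measure zero.

\section{Problem Description}\label{sec:problem}

The model and the observer are those of \citet{Melis2026}. The body and the target have attitudes $Q_B,Q_T$, with $\dot Q_B=Q_B\Omega_\times$ and $\dot Q_T=Q_T\omega_{T\times}$. Their IMUs provide $\Omega,\omega_T$ and the specific accelerations $a_B,a_T$. The relative attitude $R=Q_T^\top Q_B$ and the body-frame relative position $\xi$ and velocity $\nu$ obey
\begin{equation}\label{eq:plant}
\dot\xi=-\Omega_\times\xi+\nu,\qquad
\dot\nu=-\Omega_\times\nu+a_B-R^\top a_T,\qquad
\dot R=-\omega_{T\times}R+R\Omega_\times .
\end{equation}
One measures either the position $\xi$ or the bearing $y=\xi/|\xi|$.

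Let $\dot Z=Z\omega_{T\times}$ with $Z(0)=I_3$, and put $R_z:=ZR$ and $a:=Za_T$. (The signal $a$ is denoted $a_T^z$ in the original paper.) The first stage estimates $(\xi,\nu,R_z^\top)$ by
\begin{equation}\label{eq:observer}
\dot{\hat\xi}=-\Omega_\times\hat\xi+\hat\nu+\sigma_\xi,\qquad
\dot{\hat\nu}=-\Omega_\times\hat\nu+a_B-\Gamma_za+\sigma_\nu,\qquad
\dot\Gamma_z=-\Omega_\times\Gamma_z+\vect^{-1}\sigma_\gamma .
\end{equation}
Its error is $\bm x:=(\xi-\hat\xi,\ \nu-\hat\nu,\ \vect(R_z^\top-\Gamma_z))\in\R^{15}$. Define
\[
\bar A:=\begin{bmatrix}0&1&0_{1\times3}\\0&0&-a^\top\\0_{3\times1}&0_{3\times1}&0_{3\times3}\end{bmatrix},\qquad
A:=\bar A\otimes I_3-I_5\otimes\Omega_\times,\qquad
\bar C:=\begin{bmatrix}1&0_{1\times4}\end{bmatrix},
\]
and let $C:=\bar C\otimes I_3$ for position measurements and $C:=\bar C\otimes\pi_y$ for bearings. In both cases $C\bm x$ is known, since $\pi_y\xi=0$. The innovation $(\sigma_\xi,\sigma_\nu,\sigma_\gamma):=PC^\top DC\bm x$ gives
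\begin{equation}\label{eq:riccati}
\dot{\bm x}=(A-PC^\top DC)\bm x,\qquad\text{where}\quad
\dot P=AP+PA^\top-PC^\top DCP+V .
\end{equation}
The second stage is driven by the estimate $\Gamma:=\Gamma_zZ$ of $R^\top$:
\begin{equation}\label{eq:filter}
\dot{\hat R}=-\omega_{T\times}\hat R+\hat R\Omega_\times+\sigma_{\hat R\times}\hat R,\qquad
\sigma_{\hat R}:=\sum_{i=1}^3k_i\,(\hat Re_i\times\Gamma^\top e_i).
\end{equation}
The attitude error is $E:=R^\top\hat R\in\SO(3)$.

\begin{assumption}\label{as:standing}
The signals $\Omega,\omega_T,a_B,a_T$ are continuous, $a_T$ is bounded, and $\xi(t)\ne0$ in the bearing case. The symmetric weights $D(t),V(t)$ are continuous, bounded and uniformly positive definite. The matrix $P(0)\succ0$ and the gains $k_1,k_2,k_3>0$ are fixed.
\end{assumption}
This makes explicit two customary conventions: the filter gains are positive, and positive definiteness of the weights is uniform in time. The angular velocities need not be bounded.

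\section{Observer Analysis}\label{sec:analysis}

\subsection{Riccati observer in $\R^{15}$}

For $h>0$, denote the moving average of a function $f$ by
\[
f_h(s):=\frac1{h^2}\int_0^h\!\!\int_0^hf(s+r+r')\,dr\,dr' .
\]

\begin{condition}[Position measurement]\label{c:pos}
The position is measured, and $a_h$ is PE for some $h>0$.
\end{condition}

\begin{remark}
\citet{Melis2026} assume that $a$ is PE, with constants $\delta,\mu$. If $a$ is uniformly continuous, this implies Condition~\ref{c:pos}. Indeed, $\sup|a_h-a|\le\sqrt\mu/2$ for small $h$, and then $\|u^\top a_h\|_{[t,t+\delta]}\ge\sqrt{\mu\delta}/2$ for every unit vector $u$. Without uniform continuity, Condition~\ref{c:pos} still holds whenever their conclusion does, by Lemma~\ref{lem:necessity} below.
\end{remark}

For bearings, put $y_0:=Q_By$ and, for a given $\delta>0$,
\begin{align*}
N(s,t)&:=\begin{bmatrix}I_3&(s-t)I_3\end{bmatrix},&
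\Lambda_T(s,t)&:=\int_t^s(\tau-s)\,a^\top(\tau)\,d\tau\otimes I_3,\\
\Lambda_\pi(t)&:=\int_t^{t+\delta}N^\top\pi_{y_0}N\,ds,&
\rho(t)&:=\Lambda_\pi^{-1}(t)\int_t^{t+\delta}N^\top\pi_{y_0}\Lambda_T\,ds,
\end{align*}
and $M(s,t):=\pi_{y_0}(s)\big(\Lambda_T(s,t)-N(s,t)\rho(t)\big)$. The next condition is the original one. It presupposes that $\Lambda_\pi(t)$ is invertible, but no bound on the inverse is needed.

\begin{condition}[Bearing measurement]\label{c:bear}
The bearing is measured, and there are $\delta,\mu>0$ such that, for all $t\ge0$,
\[
\frac1\delta\int_t^{t+\delta}\pi_{y_0}(s)\,ds\succeq\mu I_3,\qquad
\frac1\delta\int_t^{t+\delta}M^\top(s,t)M(s,t)\,ds\succeq\mu I_9 .
\]
\end{condition}

\begin{lemma}[First stage]\label{lem:first}
Under Assumption~\ref{as:standing} and either Condition~\ref{c:pos} or Condition~\ref{c:bear}, $(A,C)$ is uniformly observable and $\bm x=0$ is globally exponentially stable.
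\end{lemma}
See Appendix~\ref{app:first} for the proof.

\subsection{Attitude filter and cascade stability}

Put $b_i:=R^\top\Gamma^\top e_i$. These vectors do not depend on $\hat R$, and $b_i=e_i$ when $\bm x=0$.

\begin{lemma}[Linear form of the filter]\label{lem:lift}
Under Assumption~\ref{as:standing}, let $q$ solve the real-linear quaternion equation
\begin{equation}\label{eq:lift}
2\dot q=q\Omega-\Omega q-\sum_{i=1}^3k_i\,(b_i\,q\,e_i+q).
\end{equation}
If $E=\Rot(q)$ at time $t_0$, then $E=\Rot(q)$ at all later times. Moreover, with $k:=(k_1,k_2,k_3)$ and $H:=\diag(k_2+k_3,\,k_1+k_3,\,k_1+k_2)$,
\begin{equation}\label{eq:split}
\dot q=-(\Omega_\times+H)q_v+d,\qquad |d|\le\tfrac12|k|\,|\bm x|\,|q| .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:lift}. Up to the perturbation $d$, the scalar part of $q$ is constant and the vector part decays exponentially. This gives the theorem, which is proved in Appendix~\ref{app:main}.

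\begin{theorem}[Cascade stability]\label{thm:main}
Under Assumption~\ref{as:standing} and either Condition~\ref{c:pos} or Condition~\ref{c:bear}, the cascade \eqref{eq:observer}--\eqref{eq:filter} has the following properties.
\begin{enumerate}
\item[(i)] The equilibrium $\bm x=0$ is globally exponentially stable.
\item[(ii)] The equilibrium $(\bm x,E)=(0,I_3)$ is locally exponentially stable.
\item[(iii)] It is almost globally asymptotically stable. More precisely, for each $t_0$ and $\bm x(t_0)$ there is $E_\star\in\SO(3)$ such that $E(t)\to I_3$ exponentially if $E(t_0)\notin E_\star\mathcal E_u$, and $\tr E(t)\to-1$ otherwise.
\item[(iv)] The set $\{0\}\times\mathcal E_u$ is invariant and unstable.
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement calls $\mathcal E_u$ an equilibrium set. This must be understood as in (iv), because \eqref{eq:split} shows that its points generally move within it. If the gains are equal, the innovation $\sigma_{\hat R}$ vanishes on $\{0\}\times\mathcal E_u$, since $\sum_iEe_i\times e_i=0$ for symmetric $E$.
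\end{remark}

\section{A Counterexample}\label{sec:example}

This section justifies the form of Condition~\ref{c:pos}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Necessity]\label{lem:necessity}
Under Assumption~\ref{as:standing} and with position measurements, if $\bm x=0$ is globally exponentially stable, then Condition~\ref{c:pos} holds.
\end{lemma}
The proof is in Appendix~\ref{app:necessity}. Now take $\Omega=\omega_T=0$ and the smooth, bounded acceleration
\[
a(t)=a_T(t)=\begin{bmatrix}\cos(t^2)&\sin(t^2)&1\end{bmatrix}^\top .
\]
The entries of $aa^\top-\diag(\frac12,\frac12,1)$ are constant multiples of $\cos(jt^2)$ and $\sin(jt^2)$, $j=1,2$. Their primitives are Fresnel integrals, which converge as $t\to\infty$ and are therefore bounded. Hence $a$ is PE for large $\delta$, and the hypotheses of Lemma~1 and Theorem~1 of \citet{Melis2026} hold.

The same convergence gives $a_h(s)\to e_3$ as $s\to\infty$, for every $h>0$. So no $a_h$ is PE. By Lemma~\ref{lem:necessity}, $\bm x=0$ is not exponentially stable for any weights allowed by Assumption~\ref{as:standing}. The step that fails in the original proof infers that the second derivative of a small function is small, knowing only that this derivative is continuous and bounded.

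\section{Conclusions}\label{sec:conclusions}

Both stages of the dual-IMU observer can be analyzed as linear systems, the first in $\R^{15}$ and the second in $\R^4$. Under Assumption~\ref{as:standing}, this gives an elementary proof of the cascade theorem, with the original excitation conditions for bearings and the exact condition for positions. The attitude argument uses only the exponential stability of the first stage, so it also applies to other exponentially stable estimators of $R^\top$ that do not depend on $\hat R$.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:first}}\label{app:first}

As in \citet{Melis2026}, we use inertial axes. The orthogonal matrix $T:=I_5\otimes Q_B$ commutes with $\bar A\otimes I_3$ and satisfies $\dot T=T(I_5\otimes\Omega_\times)$. Replacing $(\bm x,P,V,D)$ by $(T\bm x,TPT^\top,TVT^\top,Q_BDQ_B^\top)$ therefore preserves all norms and the form of \eqref{eq:riccati}, now with the bounded matrices
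\[
A=\bar A\otimes I_3,\qquad C=\bar C\otimes\Pi .
\]
Here $\Pi=I_3$ for positions and $\Pi=\pi_{y_0}$ for bearings. A free solution $z=(p,v,\vect G)$ has $G$ constant, $\dot p=v$, $\ddot p=-Ga$ and $Cz=\Pi p$. Thus
\begin{equation}\label{eq:free}
p(s)=m(s)+\Lambda_T(s,t)\vect G,\qquad m(s):=p(t)+(s-t)v(t).
\end{equation}
Let $\delta,\mu$ be the constants of the assumed condition. We may take $\mu\le1$, so that $\Pi$ is PE with these constants in both cases. Fix $L>\delta+2h+2\delta/\sqrt\mu$, with $h:=0$ for bearings, and put $Y:=\|\Pi p\|_{[t,t+L]}$. We show that $|z(t)|\lesssim Y$.

\emph{Bound on $G$.} For positions, $p(s+2h)-2p(s+h)+p(s)=-h^2Ga_h(s)$. Applying the excitation of $a_h$ to each row of $G$ gives
\[
\sqrt{\mu\delta}\,\|G\|_F\le\|Ga_h\|_{[t,t+\delta]}\le4Y/h^2 .
\]
For bearings, \eqref{eq:free} gives $\Pi p=M\vect G+\Pi Nw$, with $w\in\R^6$ independent of $s$. The two terms are orthogonal in $L^2[t,t+\delta]$, because $\int_t^{t+\delta}N^\top\Pi M\,ds=0$ by the definition of $\rho$. Hence
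\[
\sqrt{\mu\delta}\,\|G\|_F\le\|M\vect G\|_{[t,t+\delta]}\le Y .
\]

\emph{Bound on $p(t)$ and $v(t)$.} Since $a$ is bounded, \eqref{eq:free} now gives $\|\Pi m\|_{[t,t+L]}\lesssim Y$. For $r\in\{t,\,t+L-\delta\}$, apply the excitation of $\Pi$ to the fixed vector $m(r)$:
\[
|m(r)|\le\frac{\|\Pi(\cdot)\,m(r)\|_{[r,r+\delta]}}{\sqrt{\mu\delta}}
\le\frac{\|\Pi m\|_{[t,t+L]}+\delta^{3/2}|v(t)|}{\sqrt{\mu\delta}}
\le cY+\frac{\delta}{\sqrt\mu}\,|v(t)| .
\]
The two vectors $m(r)$ differ by $(L-\delta)v(t)$, so $(L-\delta-2\delta/\sqrt\mu)\,|v(t)|\le2cY$. Therefore $|v(t)|\lesssim Y$, and then $|p(t)|=|m(t)|\lesssim Y$. This proves uniform observability. Exponential stability follows from Lemma~\ref{lem:riccati} in Appendix~\ref{app:technical}. \done

\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

By \eqref{eq:plant} and \eqref{eq:filter},
\begin{equation}\label{eq:E}
\dot E=\Big(-\Omega+\sum_ik_i\,Ee_i\times b_i\Big)_{\!\times}E+E\Omega_\times .
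\end{equation}
A nonzero solution of the linear equation \eqref{eq:lift} never vanishes. Since $qe_i=(\Rot(q)e_i)\,q$, the multiplication rule for vectors gives
\[
-b_i\,q\,e_i=\big(b_i^\top\Rot(q)e_i+\Rot(q)e_i\times b_i\big)\,q .
\]
So \eqref{eq:lift} has the form \eqref{eq:kinematics}, with $u=-\Omega+\sum_ik_i\Rot(q)e_i\times b_i$ and $w=\Omega$. Hence $\Rot(q)$ solves \eqref{eq:E}, and it equals $E$ by uniqueness.

Next, $q\Omega-\Omega q=-2\Omega\times q_v$, $\ e_iqe_i+q=2\pi_{e_i}q_v$ and $\sum_ik_i\pi_{e_i}=H$. This gives \eqref{eq:split} with $d=\frac12\sum_ik_i(e_i-b_i)\,q\,e_i$. The bound on $d$ follows from the Cauchy--Schwarz inequality and
$\sum_i|e_i-b_i|^2=\|R^\top-\Gamma\|_F^2=\|R_z^\top-\Gamma_z\|_F^2\le|\bm x|^2$. \done

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part (i) is Lemma~\ref{lem:first}. Thus $|\bm x(t)|\lesssim e^{-\alpha(t-t_0)}|\bm x(t_0)|$, where we may take $0<\alpha<\lambda:=\lambda_{\min}(H)$. Put
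\[
\varepsilon:=\tfrac12|k|\,|\bm x|,\qquad \eta(t):=\int_t^\infty\varepsilon(s)\,ds\lesssim|\bm x(t)| .
\]
The term $-(\Omega_\times+H)q_v$ in \eqref{eq:split} has no scalar part, and its inner product with $q$ is at most $-\lambda|q_v|^2$. Hence $\frac{d}{dt}|q|\le\varepsilon|q|$ and $|\dot q_0|\le\varepsilon|q|$. For $s\ge t\ge t_0$, the first inequality gives $|q(s)|\le e^{\eta(t)-\eta(s)}|q(t)|$, and the second then integrates to
\begin{equation}\label{eq:scalar}
|q_0(s)-q_0(t)|\le\big(e^{\eta(t)}-1\big)|q(t)| .
\end{equation}
The flow of $-(\Omega_\times+H)$ contracts at rate $\lambda$. For $|q(t_0)|=1$, variation of constants therefore gives
\begin{equation}\label{eq:vector}
\begin{aligned}
|q_v(t)|&\le e^{-\lambda(t-t_0)}|q_v(t_0)|+e^{\eta(t_0)}\int_{t_0}^te^{-\lambda(t-s)}\varepsilon(s)\,ds\\
&\lesssim e^{-\alpha(t-t_0)}\big(|q_v(t_0)|+e^{\eta(t_0)}|\bm x(t_0)|\big).
\end{aligned}
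\end{equation}

(ii) Let $\|E(t_0)-I_3\|\le1$, and let $\bm x(t_0)$ be small enough that $e^{\eta(t_0)}\le3/2$. The required smallness does not depend on $t_0$. A unit quaternion $q(t_0)$ representing $E(t_0)$ has $|q_0(t_0)|\ge\sqrt3/2$ by \eqref{eq:dictionary}. By \eqref{eq:scalar}, $|q(t)|\ge(\sqrt3-1)/2$ for all $t\ge t_0$. Then \eqref{eq:dictionary} and \eqref{eq:vector} give
\[
\|E(t)-I_3\|\lesssim e^{-\alpha(t-t_0)}\big(\|E(t_0)-I_3\|+|\bm x(t_0)|\big).
\]

(iii) Fix $\bm x(t_0)$, which fixes the coefficients of \eqref{eq:lift}. By \eqref{eq:scalar}, every solution has a limit $\ell:=\lim_{t\to\infty}q_0(t)$. By linearity, $\ell$ is the inner product of $q(t_0)$ with a fixed quaternion $q_\star$. Choose $t_1\ge t_0$ with $e^{\eta(t_1)}<2$. The solution with $q(t_1)=1$ has $|\ell-1|<1$ by \eqref{eq:scalar}, so $q_\star\neq0$.

Set $E_\star:=\Rot(q_\star)$, and let $E=\Rot(q)$. The scalar part of $q_\star^{-1}q(t_0)$ is $\ell/|q_\star|^2$, so $\ell=0$ if and only if $E(t_0)\in E_\star\mathcal E_u$. If $\ell\ne0$, then $|q|$ stays away from zero, and $E\to I_3$ exponentially by \eqref{eq:dictionary} and \eqref{eq:vector}. If $\ell=0$, letting $s\to\infty$ in \eqref{eq:scalar} gives $|q_0(t)|/|q(t)|\le e^{\eta(t)}-1\to0$, so $\tr E\to-1$.

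The basin of $(0,I_3)$ in $\R^{15}\times\SO(3)$ is open, by (ii) and continuous dependence on initial data. Each section $E_\star\mathcal E_u$ of its complement is a surface in $\SO(3)$. By Fubini's theorem, the complement has measure zero.

(iv) If $\bm x=0$, then $q_0$ is constant. Hence $\mathcal E_u$ is invariant and $q_\star=1$. By (iii), every solution starting outside $\mathcal E_u$, however close to it, tends to $I_3\notin\mathcal E_u$. \done

\subsection{Technical Lemma}\label{app:technical}

The following result is classical \citep{Kalman1961,Hamel2017}. We include a proof for completeness.

\begin{lemma}\label{lem:riccati}
Let $A,C$ be continuous and bounded, and let $D,V,P(0)$ be as in Assumption~\ref{as:standing}. Then the solution $P$ in \eqref{eq:riccati} exists and is positive definite on $[0,\infty)$. If $(A,C)$ is uniformly observable, then $\bm x=0$ is globally exponentially stable.
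\end{lemma}

\noindent\emph{Proof.} As long as $P\succ0$, its inverse $S$ satisfies $\dot S=-SA-A^\top S+C^\top DC-SVS$. Taking traces,
\[
\tfrac{d}{dt}\tr P\le c(1+\tr P),\qquad \tfrac{d}{dt}\tr S\le c(1+\tr S)-c^{-1}(\tr S)^2 .
\]
So $P$ does not blow up in finite time and $S$ is uniformly bounded. This proves the first claim.

To bound $S$ from below, fix $t\ge L$ and put $J:=[t-L,t]$. Let $z$ solve $\dot z=Az+w$ with $w:=VSz$ and $z(t)$ arbitrary. Then
\[
\tfrac{d}{ds}(z^\top Sz)=z^\top C^\top DCz+w^\top V^{-1}w,
\qquad\text{so}\qquad
\|Cz\|_J^2+\|w\|_J^2\lesssim z^\top(t)S(t)z(t).
\]
By variation of constants, the free solution $z^\circ$ with $z^\circ(t)=z(t)$ satisfies $\sup_J|z-z^\circ|\lesssim\|w\|_J$. Uniform observability gives
\[
|z(t)|\lesssim|z^\circ(t-L)|\lesssim\|Cz^\circ\|_J\lesssim\|Cz\|_J+\|w\|_J .
\]
Thus $S$ is uniformly positive definite on $[L,\infty)$, and by continuity on $[0,\infty)$. Consequently $\bm x^\top S\bm x$ is comparable to $|\bm x|^2$, and
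$\frac{d}{dt}(\bm x^\top S\bm x)=-\bm x^\top(C^\top DC+SVS)\bm x\le-c^{-1}\bm x^\top S\bm x$. \done

\subsection{Proof of Lemma~\ref{lem:necessity}}\label{app:necessity}

Use the coordinates of Appendix~\ref{app:first}. Let $\Phi$ and $\Psi$ be the transition matrices of $A$ and of $F:=A-PC^\top DC$. Since $a$ is bounded, $\|\Phi(t,s)\|\lesssim(1+|t-s|)^2$ for all $t,s\ge0$. By hypothesis, $\|\Psi(t,s)\|\lesssim e^{-\alpha(t-s)}$ for $t\ge s$, with $\alpha>0$. The Riccati equation reads $\dot P=FP+PA^\top+V$, so
\[
P(t)=\Psi(t,0)P(0)\Phi^\top(t,0)+\int_0^t\Psi(t,s)V(s)\Phi^\top(t,s)\,ds
\]
is bounded. A free solution $z=(p,v,\vect G)$ satisfies $\dot z=Fz+PC^\top Dp$. Hence, with constants independent of $L$,
\[
|z(t+L)|\lesssim e^{-\alpha L}|z(t)|+\|p\|_{[t,t+L]}
\lesssim e^{-\alpha L}(1+L)^2|z(t+L)|+\|p\|_{[t,t+L]} .
\]
Fixing $L$ large, we obtain
\begin{equation}\label{eq:converse}
\|G\|_F\le|z(t+L)|\lesssim\|p\|_{[t,t+L]}\qquad\text{for all }t\ge0 .
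\end{equation}

Given $h>0$, $t\ge0$ and a unit vector $u$, take a free solution with $G=e_1u^\top$. Averaging only shifts affine functions in time, so by adding one to $p$ we can arrange $p_h(t)=\dot p_h(t)=0$. Since $\ddot p_h=-e_1u^\top a_h$, this gives $\|p_h\|_{[t,t+L]}\le L^2\|u^\top a_h\|_{[t,t+L]}$.

On $[0,h]^2$, the quantity $r+r'-h$ has mean zero and modulus at most $h$. Taylor's formula therefore gives $|p_h(s)-p(s+h)|\le h^2\sup|a|$. Applying \eqref{eq:converse} at time $t+h$ yields
\[
1\lesssim\|p\|_{[t+h,\,t+h+L]}\lesssim\|u^\top a_h\|_{[t,t+L]}+h^2,
\]
with constants independent of $h$, $t$ and $u$. For small $h$, this says that $a_h$ is PE. \done

\end{document}
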